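\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Bernstein--von Mises Theorems without Smoothness for a Non-parametric Survival Model under a Gaussian Process Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we find the limiting shape of the posterior in a right-censored survival model whose log-hazard is a linear combination of covariates and stationary Gaussian processes on $\R^+$. On any finite horizon, the survival functions of all rectangular strata, centred at their posterior means, are jointly Gaussian in the limit, at rate $\sqrt n$ and with the efficient covariance. This holds for every kernel with a spectral density, and needs no smoothness or continuity of the true hazard. For parameters drawn from the prior, the posterior mean is efficient and credible bands have the correct frequentist coverage. Without covariates, the Gaussian limit holds at every continuous lifetime distribution, with no density, moment or Kullback--Leibler condition. For Ornstein--Uhlenbeck and rougher Mat\'ern kernels we also give necessary and sufficient conditions for centring at the Kaplan--Meier estimator. The proofs rest on a finite-sample comparison of the posterior with a gamma process.
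\end{abstract}

\section{Introduction}
Let $T$ be a lifetime, possibly right censored, and let $X\in[0,1]^d$ be a covariate recorded with it. A flexible Bayesian model for such data takes the hazard function to be
\begin{equation}\label{model}
\lambda_x(t)=\exp\Big(\eta_0(t)+\sum_{j=1}^dx_j\eta_j(t)\Big),
\end{equation}
where the $\eta_j$ are stationary Gaussian processes. This is the model of Fern\'andez, Rivera and Teh (2016) \cite{FRT}, with the exponential link in place of their scaled sigmoid. For the sigmoid link, Fern\'andez and Teh (2016) \cite{FT} proved posterior consistency, uniformly over rectangular strata of covariates, for uncensored lifetimes with a finite mean. In applications one reports a survival curve together with a credible band, and consistency says nothing about the band.

The aim of this paper is to describe these bands. A Bernstein--von Mises theorem makes two claims: the posterior has the efficient Gaussian shape, and it is centred at an efficient estimator. We show that in model \eqref{model} the first claim needs no relation between the smoothness of the prior and that of the truth. It holds, for instance, for the squared exponential kernel and a nowhere continuous hazard. Only the centre can be wrong. We then prove that the centre is right for parameters drawn from the prior, and we determine exactly when it is right in two settings with a fixed parameter.

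For neutral-to-the-right priors, such as the Beta process of Hjort (1990) \cite{Hjort}, limit theorems follow from conjugacy; see Kim and Lee (2004) \cite{KL}. For priors on the hazard, Castillo (2012) \cite{C12} treats the Cox regression coefficient under a Gaussian prior and a sufficiently smooth baseline. The closest work to ours is that of Castillo and van der Pas (2021) \cite{CP}, extended to proportional hazards by Ning and Castillo (2024) \cite{NC}. They obtain the Kaplan--Meier limit on a bounded interval for H\"older log-hazards, using histogram and wavelet priors truncated at a level that depends on $n$. As in the general theories of \cite{CN,CR}, the proofs first localise the posterior by a contraction rate and then verify a no-bias condition. Centring at the posterior mean is usually deduced afterwards \cite{CN,MNP}. Recent alternatives use Stein's method \cite{Rosa} or, in parametric models, log-concavity \cite{Brunel}. We know of no earlier Gaussian limit for the posterior in \eqref{model} with time-varying covariate effects.

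Our proofs use no tests, contraction rates or local expansions of the likelihood. The Brascamp--Lieb inequality \cite{BL} bounds posterior fluctuations from above, and a Cameron--Martin shift, the change of variables used in \cite{C12,CR}, bounds them from below. A similar pair of bounds is classical for anharmonic lattices \cite{BLL}. Here the two bounds agree to first order, because the log-likelihood and its Hessian are governed by the same random measure.

Section 2 defines the model and Section 3 states the finite-sample inequalities. Section 4 introduces the metric and the assumptions. Section 5 contains the main theorems and an overview of their proofs. A discussion follows in Section 6, and the proofs are completed in the Appendix.

\section{Model}
Write $\tilde x=(1,x)\in\R^{d+1}$, and for $h:\R^+\to\R^{d+1}$ put $[h](t,x)=\tilde x^\top h(t)$. Under the prior $\Pi$, the coordinates of $\eta=(\eta_0,\dots,\eta_d)$ are independent centred stationary Gaussian processes with continuous paths and kernels $\kappa_j$. It is convenient to define them on all of $\R$. Given $\eta$, set
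\[
\lambda_x(t)=e^{[\eta](t,x)},\qquad \Lambda_x(t)=\int_0^t\lambda_x(s)\,ds,\qquad S_x=e^{-\Lambda_x},\qquad f_x=\lambda_xS_x .
\]
The covariate $X$ has law $Q$. Given $X$, the lifetime $T$ has hazard $\lambda_X$ and is independent of a censoring time $C\in[0,\infty]$, whose law does not involve $\eta$. We observe $n$ independent copies of $(Z,\delta,X)$, where $Z=T\wedge C$ and $\delta=\one\{T\le C\}$.

Define the counting measure $N$ of the events, and its compensator $M=M_\eta$, by
\[
N(g)=\sum_{i=1}^n\delta_i\,g(Z_i,X_i),\qquad M(g)=\sum_{i=1}^n\int_0^{Z_i}g(t,X_i)\lambda_{X_i}(t)\,dt .
\]
The log-likelihood is $\ell(\eta)=N([\eta])-M(1)$, and the posterior is $\Pi_n\propto e^{\ell}\,\Pi$. We write $\E_n$, $\Var_n$ and $\|\cdot\|_p$ for the mean, variance and $L^p$ norm under $\Pi_n$. A bar denotes a posterior mean, as in $\bar M=\E_nM$, and $m=\E_n\eta$.

Let $(\HH,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be the reproducing kernel Hilbert space of $\eta$, and let $U_h$ be the centred Gaussian variable associated with $h\in\HH$ \cite{VZ}. By stationarity, $\sup|[h]|$ is at most a constant times $\|h\|$.

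\section{Posterior Inequalities}
Everything in this section holds for every data set. We start from the following result.

\begin{theorem}[Brascamp and Lieb {\cite[Theorem 4.1]{BL}}]\label{thBL}
Let $P\propto e^{-V}$ be a probability measure on $\R^J$, where $V\in C^2$ has a positive definite Hessian. Then $\Var_P\,\psi\le\E_P[\nabla\psi^\top(\nabla^2V)^{-1}\nabla\psi]$ for every $\psi\in C^1\cap L^2(P)$.
\end{theorem}

Call $\psi(\eta)$ \emph{regular} if it is a continuously differentiable function of the restriction of $\eta$ to a compact interval, and if $\psi$ and its derivative grow at most exponentially in the uniform norm. With $\partial_k$ the derivative in direction $k$, put
\[
\Gamma(\psi)=\sup_{0\ne k\in\HH}\frac{(\partial_k\psi)^2}{\|k\|^2+M([k]^2)} .
\]
The next lemma is of a standard type; see \cite{FU} for versions on Wiener space.

\begin{lemma}\label{lemBL}
Let $\psi$ be regular. Then $\Var_n\psi\le\E_n\Gamma(\psi)$. If moreover $\psi\ge0$ and $\Gamma(\psi)\le\psi/r$ for a number $r>0$, then $\|\psi-\bar\psi\|_p\le K_p\big(\sqrt{\bar\psi/r}+1/r\big)$ for all $p<\infty$, where $K_p$ depends only on $p$.
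\end{lemma}

Since $\partial_kM(g)=M(g[k])$, the Cauchy--Schwarz inequality gives, for bounded measurable $g$,
\begin{equation}\label{var}
\Var_nM(g)\le\bar M(g^2).
\end{equation}
Our basic tool is a two-sided version of this bound.

\begin{theorem}[Comparison with a gamma process]\label{thgamma}
For every bounded measurable $f$ with $\sup f<1$,
\begin{equation}\label{gamma}
\log\E_ne^{M(f)}\le\bar M\big(-\log(1-f)\big).
\end{equation}
If $1-f=e^{[h]}$ with $h\in\HH$, the two sides differ by at most $\|h\|^2/2$. Moreover $m\in\HH$, and for all $h\in\HH$,
\begin{equation}\label{score}
\E_nU_h=\langle m,h\rangle=(N-\bar M)([h]),\qquad \E_ne^{U_h-\langle m,h\rangle}\le e^{\|h\|^2/2}.
\end{equation}
\end{theorem}

The right side of \eqref{gamma} is the log-Laplace functional of the gamma process with shape measure $\bar M$. So $M$ fluctuates no more than this gamma process, and in the directions of $\HH$ it fluctuates almost as much.

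\section{Framework}
\subsection{Notation}
A star marks the true value of a quantity, and $\Prob$, $\E$ refer to the true law of the data. Put $\nu=\E N/n$. We use the standard martingale identities $\E M_*(g)=n\nu(g)$ and $\E\{(N-M_*)(g)\}^2=n\nu(g^2)$. Positive constants $c,K$ do not depend on $n$ and may change from line to line. Convergence of laws is measured in the bounded Lipschitz metric.

When $d=0$ we drop $x$ and write $\kappa=\kappa_0$, $Y(t)=\#\{i:Z_i\ge t\}$ and $y(t)=\Prob(Z\ge t)$. The Nelson--Aalen estimator is $\hat\Lambda(t)=\int_0^tdN/Y$, and $\hat S$ is the Kaplan--Meier estimator. Cumulative hazards are also regarded as measures.

\subsection{Metric for Survival Analysis}
Fix a horizon $0<\tau<\infty$. The posterior still uses all the data, including those beyond $\tau$. Let $\mathcal A$ be the class of rectangles in $[0,\tau]\times[0,1]^d$, and let $\mu(dt,dx)=f_x(t)\,dt\,Q(dx)$ on this set. Following \cite{FT}, we use the distance
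\[
\|\mu-\mu'\|_{\mathcal A}=\sup_{A\in\mathcal A}|\mu(A)-\mu'(A)|,
\]
which compares the survival functions of all rectangular strata at once. As in \cite{FT}, $Q$ is a fixed weighting. For $0<\beta<1$, the credible band is $\{\mu':\|\mu'-\bar\mu\|_{\mathcal A}\le r_n\}$, where $r_n$ is the posterior $(1-\beta)$-quantile of $\|\mu-\bar\mu\|_{\mathcal A}$.

\subsection{The Efficient Gaussian Process}
For bounded measurable $a$, differentiation and Fubini's theorem give
\begin{equation}\label{deriv}
\partial_k\mu(a)=\iint_0^\tau a\Big([k]-\int_0^t[k]\lambda_x\,ds\Big)f_x\,dt\,dQ=\iint_0^\tau g_\eta\,[k]\,\lambda_x\,ds\,dQ,
\end{equation}
where $g_\eta(s,x)=a(s,x)S_x(s)-\int_s^\tau a(t,x)f_x(t)\,dt$. Define
\[
\I(s)=\E\big[\one\{Z\ge s\}\tilde X\tilde X^\top\lambda_X^*(s)\big],\qquad
h_a(s)=\I(s)^{-1}\int g_{\eta^*}(s,x)\,\tilde x\,\lambda^*_x(s)\,Q(dx)
\]
for $s\le\tau$, and $h_a(s)=0$ for $s>\tau$. Under the assumptions below, $\I$ is uniformly positive definite on $[0,\tau]$ and $h_a$ is bounded.

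At $\eta^*$ we have $\partial_k\mu(a)=\nu([h_a][k])$, while the Fisher information is $\nu([k]^2)$. Hence an estimator of $\mu_*(a)$ is efficient precisely when its error is $n^{-1}(N-M_*)([h_a])+o_P(n^{-1/2})$. We write $h_A$ when $a=\one_A$, and let $\G$ be the centred Gaussian process on $\mathcal A$ with covariance $\nu([h_A][h_{A'}])$.

\subsection{Assumptions}
Assumptions (A1)--(A3) are used for the model with covariates. Without covariates they are replaced by (A1') and (A3').
\begin{itemize}
\item[(A1)] The spectral measure of each $\kappa_j$ has a non-zero absolutely continuous part.
\item[(A2)] $X=(X',X'')$, where $X'$ takes finitely many values and, given $X'$, the vector $X''$ has a density on a unit cube that is bounded away from zero and infinity. Either block may be absent. The matrix $\E\tilde X\tilde X^\top$ is invertible, and $\Prob(C\ge\tau\mid X)\ge c$.
\item[(A3)] The true hazard is $e^{[\eta^*]}$, where $\eta^*$ is measurable and locally bounded, and $\E[Z+\delta|\eta^*(Z)|]<\infty$.
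\item[(A1')] $\kappa$ is non-zero, integrable and non-increasing on $\R^+$.
\item[(A3')] $T$ has a continuous distribution function $F_*=1-S_*$, and $y(\tau)>0$.
\end{itemize}
The squared exponential and all Mat\'ern kernels satisfy (A1) and (A1'). Under (A1) one may add a constant to $\kappa_0$, which gives the hazard a log-normal scale factor. Every bounded measurable $\eta^*$ satisfies (A3).

\section{Main Result}
\textbf{Model with covariates}

\begin{theorem}\label{main}
Assume (A1), (A2) and (A3). Then, in probability, $\E_n\|\mu-\mu_*\|_{TV}\to0$, and the posterior law of $\sqrt n(\mu-\bar\mu)$ converges in $\ell^\infty(\mathcal A)$ to the law of $\G$.
\end{theorem}

The norm of a non-zero tight centred Gaussian element has a continuous and strictly increasing distribution function on $\R^+$. Therefore $\sqrt n\,r_n$ converges in probability to the $(1-\beta)$-quantile of $\|\G\|_{\mathcal A}$. The credible band always has the width of the efficient confidence band. The next result concerns its position.

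\begin{theorem}\label{typical}
Assume (A1) and (A2), and let $\eta^*$ be drawn from $\Pi$. Then (A3) holds almost surely, and for each $A\in\mathcal A$, under the joint law of $\eta^*$ and the data,
\begin{equation}\label{eff}
\sqrt n(\bar\mu-\mu_*)(A)=n^{-1/2}(N-M_*)([h_A])+o_P(1).
\end{equation}
Moreover, in $\Pi$-probability as functions of $\eta^*$, the sampling law of $\sqrt n(\bar\mu-\mu_*)$ converges in $\ell^\infty(\mathcal A)$ to the law of $\G$, and
\[
\Prob_{\eta^*}\big(\|\mu_*-\bar\mu\|_{\mathcal A}\le r_n\big)\longrightarrow1-\beta .
\]
\end{theorem}

Any credible set has the right coverage on average over the prior. The theorem says that the coverage is nearly right at each individual parameter, outside a set of vanishing prior probability. No modulus of continuity is required of the paths.

\medskip\noindent\textbf{Model without covariates}

When $d=0$ the truth need not belong to the model. It may be singular, have gaps in its support, or have arbitrarily heavy tails. Let $\mathbb B$ be a Brownian motion, $\Lambda_*=-\log S_*$, and $\G_0(t)=S_*(t)\,\mathbb B(\int_0^td\Lambda_*/y)$.

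\begin{theorem}\label{universal}
Assume (A1') and (A3'). Then, almost surely, $\E_n\sup_{t\le\tau}|S(t)-S_*(t)|\to0$, and the posterior law of $\sqrt n(S-\bar S)$ converges in $C[0,\tau]$ to the law of $\G_0$.
\end{theorem}

Without censoring, the consistency extends to all of $\R^+$ by monotonicity. Since $\G_0$ is also the limit of $\sqrt n(\hat S-S_*)$ \cite{Gill}, the credible band translated to $\hat S$ has asymptotically exact coverage at every continuous distribution.

We say that the \emph{Bernstein--von Mises property} holds on an interval $I$ if the posterior law of $\sqrt n(S-\hat S)$ converges in probability to the law of $\G_0$ in $\ell^\infty(I)$. In that case no translation is needed.

\begin{theorem}\label{centre}
Assume (A3'), and let $\kappa$ be the Mat\'ern kernel with spectral density proportional to $(a^2+\omega^2)^{-\alpha-1/2}$, where $a>0$ and $0<\alpha\le1/2$.
\begin{itemize}
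\item[(i)] Let $\alpha<1/2$, and let $F_*$ be H\"older continuous of some order $\gamma>2\alpha$. Then the property holds on $[0,\tau]$, for any censoring law.
\item[(ii)] Suppose in addition that there is no censoring. Then the property holds on $\R^+$ if and only if
\begin{equation}\label{tail}
S_*(t)\,t\log t\to0\qquad(t\to\infty).
\end{equation}
\item[(iii)] Let $\alpha=1/2$, the Ornstein--Uhlenbeck case. Suppose that $C\le\tau$ and that $C$ has a bounded density on $[0,\tau)$. Then the property holds on $[0,\tau]$ if and only if
\begin{equation}\label{zyg}
\sup_{I,I'}\Big|\sqrt{\Lambda_*(I)}-\sqrt{\Lambda_*(I')}\Big|=o(\sqrt s)\qquad(s\to0),
\end{equation}
where $I,I'$ run over adjacent intervals of length $s$ in $[0,\tau]$.
\end{itemize}
\end{theorem}

For example, $\alpha=1/4$ gives valid credible bands on $\R^+$ when the lifetimes have the Cantor distribution, whose Kullback--Leibler divergence from every element of the model is infinite. Condition \eqref{zyg} is a square-root form of Zygmund's smoothness condition \cite{Zyg}. It holds for every continuous hazard. It fails for a hazard with a jump, and for a Weibull hazard with shape less than one. Thus the posterior mean in Theorems \ref{main} and \ref{universal} cannot in general be replaced by an efficient estimator.

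\subsection*{Overview of proofs}
\subsubsection*{Fluctuations around the posterior mean}
Three lemmas are common to both models. The first two concern a fixed sequence of data sets.

\begin{lemma}\label{clt}
If $h\in\HH$ and $\bar M([h]^2)/n\to\sigma^2$, the posterior law of $n^{-1/2}(M-\bar M)([h])$ converges to $\mathcal N(0,\sigma^2)$.
\end{lemma}

\begin{lemma}\label{chain}
Let $\xi=\xi_\eta$ be an absolutely continuous finite measure on a compact rectangle of $\R^l$. Suppose that $\xi(B)$ is regular and $\Gamma(\xi(B))\le\xi(B)/r$ for every Borel set $B$. Then for $p>2l$, with $A$ running over rectangles,
\[
\Big\|\sup_A|(\xi-\bar\xi)(A\cap B)|\Big\|_p\le K_{p,l}\Big(\sqrt{\bar\xi(B)/r}+1/r\Big).
\]
If $r\ge cn$ and $\bar\xi$ converges weakly to a measure with atomless marginals, then $\sqrt n(\xi-\bar\xi)(A)$ is asymptotically equicontinuous under $\Pi_n$ as a function of the corners of $A$.
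\end{lemma}

\begin{lemma}\label{dense}
The translates of a non-zero kernel with a spectral density span a dense subspace of $C_0(\R^+)$. Hence, under (A1), every bounded measurable $h:\R^+\to\R^{d+1}$ is the almost everywhere limit of a uniformly bounded sequence in $\HH$.
\end{lemma}

\subsubsection*{Linearisation in the model with covariates}
The functional $\mu(a)$ is not linear in $M$. A Taylor expansion at $\eta^*$ would leave a quadratic remainder, which we cannot bound by $n^{-1/2}$ without a contraction rate. We bound the \emph{variance} of the remainder instead. By Lemma \ref{lemBL} this involves only its gradient, and for the gradient consistency is enough. The next three lemmas assume (A1)--(A3).

\begin{lemma}\label{cons}
$\E_n\|M-M_*\|_{TV}=o_P(n)$ and $\|m\|=o_P(\sqrt n)$.
\end{lemma}

\begin{lemma}\label{design}
Let $\I_\eta(s)=n^{-1}\sum_{i:Z_i\ge s}\tilde X_i\tilde X_i^\top\lambda_{X_i}(s)$. There are sets $\X_n$ with $Q(\X_n^c)=o(n^{-1/2})$ such that, with probability tending to one,
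\begin{equation}\label{compare}
\int_{\X_n}\tilde x\tilde x^\top\lambda_x(s)\,Q(dx)\preceq K\,\I_\eta(s)\qquad\text{for all $\eta$ and all $s\le\tau$.}
\end{equation}
\end{lemma}

\begin{lemma}\label{linear}
In probability, $\E_n\|\mu-\mu_*\|_{TV}\to0$, and $n\Var_n\{\mu(a)-M([h_a])/n\}\to0$ for each bounded measurable $a$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{cons} and the law of large numbers, $\bar M(g)/n\to\nu(g)$ in probability for each bounded measurable $g$. Lemmas \ref{clt} and \ref{chain} are applied along almost surely convergent subsequences.

Let $h$ be bounded and measurable. By Lemma \ref{dense} there is $h'\in\HH$ with $\nu([h-h']^2)$ arbitrarily small. Lemma \ref{clt} for $h'$ and \eqref{var} for $[h-h']$ show that, in probability,
\begin{equation}\label{clth}
n^{-1/2}(M-\bar M)([h])\rightsquigarrow\mathcal N\big(0,\nu([h]^2)\big)\quad\text{under }\Pi_n .
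\end{equation}
The variances converge too, because \eqref{gamma} bounds the exponential moments. Take $h=h_a$, with $a$ a linear combination of indicators of rectangles. Lemma \ref{linear} then gives convergence of the finite-dimensional laws.

Let $\mu^n$ be the restriction of $\mu$ to $[0,\tau]\times\X_n$, so that $\|\mu-\mu^n\|_{TV}=o(n^{-1/2})$ uniformly in $\eta$. For fixed $x$ and $k$, put $b(t)=\int_0^t[k]\lambda_x\,ds$. Since $(b^2S_x)'=(2b[k]-b^2)f_x$, we have
\[
\int_0^\tau([k]-b)^2f_x\,dt\le\int_0^\tau[k]^2f_x\,dt\le\int_0^\tau[k]^2\lambda_x\,dt .
\]
By \eqref{deriv}, Cauchy--Schwarz and \eqref{compare}, it follows that $(\partial_k\mu^n(B))^2\le K\mu^n(B)M([k]^2)/n$ for every Borel $B$. Lemma \ref{chain} thus applies with $r=n/K$ on each of the finitely many slices on which $x'$ is constant. This gives asymptotic equicontinuity and completes the proof.
\end{proof}

\subsubsection*{The posterior mean in the model without covariates}
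Let $d=0$ and $\sigma(r)^2=2(\kappa(0)-\kappa(r))$. Put $v(t)=\E_ne^{\eta(t)-m(t)}$. Apply \eqref{score} to translates of $\kappa$ and their differences, and use Jensen's inequality and $|e^b-e^{b'}|\le|b-b'|(e^b+e^{b'})$. This gives
\begin{equation}\label{meaneq}
\begin{gathered}
m=\kappa*(N-\bar M),\qquad \bar M(dt)=\rho(t)\,dt,\qquad\rho=Yve^m,\\
1\le v\le v_0:=e^{\kappa(0)/2},\qquad|v(t)-v(t')|\le K\sigma(|t-t'|).
\end{gathered}
\end{equation}
So $m$ solves a penalised likelihood equation with a bounded and equicontinuous offset $\log v$. Theorems \ref{universal} and \ref{centre} come from a deterministic study of this equation. The total mass of $\bar M$ is not controlled when the tails are heavy, and we first separate a thinly spread part.

\begin{lemma}\label{energy}
Assume (A1'), and let $Z_{(n)}=\max_iZ_i\ge\tau$ and $n\ge2$. Then $\bar M=M'+M''$ for positive measures with $M'(1)\le Kn$ and $\sup_tM''[t,t+1]\le K\log n$. For $0<r\le\tau\wedge n^{-1}$,
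\[
\|\kappa*(N-M')\|\le K\sqrt{n\log(1/r)}+n\sigma(r),\qquad\sup_{[0,Z_{(n)}]}m\le K\big(\log(1/r)+n\sigma(r)^2\big).
\]
The constant $K$ depends only on $\kappa$.
\end{lemma}

\section{Discussion}
For the log-Gaussian hazard model, the choice of kernel has no first-order effect on the shape or width of posterior bands for survival functions. It can affect only their position. Without covariates, the position is right exactly when the posterior mean of the cumulative martingale residuals, $(N-\bar M)[0,t]$, is uniformly $o_P(\sqrt n)$; see \eqref{criterion} below. This quantity can be computed from posterior samples.

The results have limits. They rely on log-concavity of the posterior, so they do not cover the sigmoid link of \cite{FRT,FT} or a prior on the length scale. With covariates we treat a random design and a finite horizon, and we do not characterise the fixed parameters at which $\bar\mu$ is efficient. Finally, Theorem \ref{typical} holds in prior probability. We do not know whether it holds for almost every parameter, as Doob's consistency theorem \cite{Doob} does.

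\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lemBL}]
Regular functions have all posterior moments, by Fernique's theorem and the bound $e^\ell\le e^{N([\eta])}$. Write $\eta=\sum_i\zeta_ie_i$, with $(e_i)$ an orthonormal basis of $\HH$ and $\zeta_i$ independent standard normal variables under $\Pi$. The series converges locally uniformly almost surely. Let $\mathcal T_J=\sigma(\zeta_i:i>J)$.

Given $\mathcal T_J$, the posterior of $(\zeta_1,\dots,\zeta_J)$ has density proportional to $e^{-V}$, and the Hessian of $V$ is the form $\|k\|^2+M([k]^2)$ on the span of $e_1,\dots,e_J$. Theorem \ref{thBL} gives $\E_n\Var_n(\psi\mid\mathcal T_J)\le\E_n\Gamma(\psi)$. The tail $\sigma$-field is trivial under $\Pi_n\ll\Pi$. By reverse martingale convergence, the left side therefore tends to $\Var_n\psi$.

For the second claim let $W=\psi-\bar\psi$, and apply the first to $W^q$ with $q=2,4,8,\dots$. H\"older's inequality gives
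\[
\|W\|_{2q}^{2q}\le\|W\|_q^{2q}+q^2\|W\|_{2q}^{2q-2}\|\Gamma(\psi)\|_q,
\]
so $\|W\|_{2q}^2\le\|W\|_q^2+q^2\|\Gamma(\psi)\|_q$. By induction, $\|W\|_{2q}^2\le K_q\|\Gamma(\psi)\|_q\le K_q(\bar\psi+\|W\|_{2q})/r$. Solving this quadratic inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thgamma}]
Let $g=\log(1-f)$ and $\Psi(s)=\log\E_n\exp M(1-e^{sg})$. Put $M^s=e^{sg}M$, and let $\E^s$, $\Var^s$ refer to the law proportional to $\exp\{N([\eta])-M^s(1)\}\,\Pi$. Fernique's theorem justifies differentiating under the integral, and
\[
\Psi(0)=0,\qquad\Psi'(0)=-\bar M(g),\qquad\Psi''(s)=\Var^sM^s(g)-\E^sM^s(g^2).
\]
The proof of \eqref{var} is unchanged when $M^s$ replaces $M$. Hence $\Psi''\le0$ and $\Psi(1)\le-\bar M(g)$, which is \eqref{gamma}.

If $g=[h]$, then $\ell(\eta+sh)-\ell(\eta)=sN(g)+M(1-e^{sg})$. By the Cameron--Martin formula,
\begin{equation}\label{CM}
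sN(g)+\Psi(s)=\log\E_ne^{sU_h}-s^2\|h\|^2/2 .
\end{equation}
Differentiating at zero gives $\E_nU_h=(N-\bar M)([h])$. This is a bounded linear functional of $h$. Choosing $h$ with $U_h=\eta_j(t)$ shows that its representer is $m$. Now put $s=1$ in \eqref{CM}. Jensen's inequality gives $\Psi(1)\ge-\bar M(g)-\|h\|^2/2$, and the bound $\Psi(1)\le-\bar M(g)$ gives the inequality in \eqref{score}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clt}]
Let $g=[h]$. By \eqref{var}, the variables $W_n=n^{-1/2}(M-\bar M)(g)$ are tight. Let $W$ be a limit in law along a subsequence. Fix $s\in\R$ and put $f_n=1-e^{-sg/\sqrt n}$. By Theorem \ref{thgamma},
\[
\log\E_ne^{(M-\bar M)(f_n)}=\bar M\big(e^{-sg/\sqrt n}-1+sg/\sqrt n\big)+O(1/n)\to s^2\sigma^2/2 .
\]
Since $|f_n-sg/\sqrt n|\le K|g|/n$, inequality \eqref{var} shows that $(M-\bar M)(f_n)-sW_n\to0$ in $L^2(\Pi_n)$. By \eqref{gamma} for $2f_n$, the variables $e^{(M-\bar M)(f_n)}$ are bounded in $L^2(\Pi_n)$. Hence $W$ has moment generating function $e^{s^2\sigma^2/2}$.
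\end{proof}

\begin{proof}[Proof of Lemma \ref{chain}]
Restrict $\xi$ to $B$ and put $w=\bar\xi(B)$. If $wr\le1$, bound the supremum by $\xi(B)+w$ and use Lemma \ref{lemBL}. Otherwise choose $J$ with $2^{J-1}<wr\le2^J$. By inclusion and exclusion it suffices to treat lower orthants $O_t$.

For $0\le j\le J$, cut each axis into $2^j$ intervals whose slabs have $\bar\xi$-mass $2^{-j}w$, with the partitions nested in $j$. Let $t_j$ be the lower corner of the level-$j$ cell containing $t$. Then $O_{t_0}$ is a null set. There are at most $2^{jl}$ sets $O_{t_j}\setminus O_{t_{j-1}}$, each of $\bar\xi$-mass at most $l2^{-j}w$. The rest, $O_t\setminus O_{t_J}$, lies in $l$ slabs of level $J$, each of $\bar\xi$-mass at most $1/r$. Bounding the $p$th power of each maximum by a sum and using Lemma \ref{lemBL}, the norm in question is at most
\[
K\sum_{j\le J}2^{jl/p}\sqrt{2^{-j}w/r}+K2^{J/p}/r\le K\sqrt{w/r}.
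\]

For the last claim, cut each axis into intervals of length $\epsilon$ and let $B$ run over the resulting slabs. Moving the corners of $A$ by at most $\epsilon$ changes $\sqrt n(\xi-\bar\xi)(A)$ by at most $K\sqrt n\max_B\sup_{A'}|(\xi-\bar\xi)(A'\cap B)|$. If $\xi_\infty$ is the weak limit, the $p$th moment of this bound has upper limit at most $K\sum_B\xi_\infty(B)^{p/2}$. This tends to zero with $\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dense}]
Suppose that a finite signed measure $\pi$ on $\R^+$ annihilates all translates of the kernel. Then $|\hat\pi|^2$ has integral zero against the spectral density, so $\hat\pi$ vanishes on a set of positive Lebesgue measure. But $\hat\pi$ is the boundary function of a bounded analytic function in a half-plane. By the F.~and M.~Riesz uniqueness theorem, $\pi=0$, and density follows by duality.

Under (A1), the Hilbert space of $\kappa_j$ contains that of its absolutely continuous part. Finally, bounded measurable functions are bounded almost everywhere limits of functions in $C_0$.
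\end{proof}

\begin{proof}[Proof of Lemma \ref{cons}]
Put $w=[\eta-\eta^*]$ and $\phi(w)=e^w-1-w$. Then $\ell(\eta)-\ell(\eta^*)=(N-M_*)(w)-M_*(\phi(w))$. The posterior maximises
\[
\mathcal F(\Pi')=\int\{\ell(\eta)-\ell(\eta^*)\}\,d\Pi'-\mathrm{KL}(\Pi'\,|\,\Pi).
\]

\emph{Lower bound.} Given $h\in\HH$, let $\Pi'$ be the law of $h+J^{-1}\sum_{i\le J}\zeta_ie_i+\sum_{i>J}\zeta_ie_i$. Its divergence from $\Pi$ is finite. The variance $s_J(t,x)$ of $[\eta](t,x)$ under $\Pi'$ is uniformly bounded and tends to zero as $J\to\infty$. By the law of large numbers,
\[
-\mathcal F(\Pi')/n\to\E\int_0^Ze^{[h](t,X)+s_J(t,X)/2}\,dt-\nu(1+[h-\eta^*]).
\]
Let $J\to\infty$, then let $h\to\eta^*\one_{[0,L]}$ as in Lemma \ref{dense}, and finally let $L\to\infty$. By (A3) and dominated convergence, the right side tends to zero. Thus $\mathcal F(\Pi_n)\ge-o_P(n)$.

\emph{Upper bound.} The variational formula for the divergence gives $\mathrm{KL}(\Pi_n|\Pi)\ge\E_nU_m-\|m\|^2/2=\|m\|^2/2$. Define $\Xi\in\HH$ by $\langle\Xi,h\rangle=(N-M_*)([h])$. Since $(N-M_*)([\eta^*])=o_P(n)$, we obtain
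\begin{equation}\label{basic}
\E_nM_*(\phi(w))+\|m\|^2/2\le\langle\Xi,m\rangle+o_P(n).
\end{equation}
The vector $\Xi$ is a sum of $n$ independent centred terms with covariance operator $\Sigma$, where $\langle h,\Sigma h\rangle=\nu([h]^2)$. This operator has finite trace, so $\|\Xi\|=O_P(\sqrt n)$. Hence both terms on the left of \eqref{basic} are $O_P(n)$. As $|w|\le1+\phi(w)$, it follows that $M_*(|[m]|)=O_P(n)$.

Put $u=m/\sqrt n$. Then $\|u\|=O_P(1)$ and
\[
M_*([u]^2)/n\le K\|u\|\,M_*(|[u]|)/n=o_P(1).
\]
The operator of the form $M_*([h]^2)/n$ converges to $\Sigma$ in Hilbert--Schmidt norm, by the law of large numbers. Thus $\langle u,\Sigma u\rangle=o_P(1)$. For $\epsilon>0$,
\[
\langle\Xi,m\rangle^2/n^2\le n^{-1}\|(\Sigma+\epsilon)^{-1/2}\Xi\|^2\,\big(\langle u,\Sigma u\rangle+\epsilon\|u\|^2\big).
\]
The first factor has mean $\mathrm{tr}\,\Sigma(\Sigma+\epsilon)^{-1}$, which is $o(1/\epsilon)$ as $\epsilon\to0$. Therefore $\langle\Xi,m\rangle=o_P(n)$, and both terms on the left of \eqref{basic} are $o_P(n)$. To conclude, note that $\|M-M_*\|_{TV}=M_*(|e^w-1|)$ and that $|e^w-1|\le\epsilon+K_\epsilon\phi(w)$ for each $\epsilon>0$.
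\end{proof}

\begin{proof}[Proof of Lemma \ref{design}]
It suffices to prove, for all $k,b\in\R^{d+1}$, that
\[
\int_{\X_n}(\tilde x^\top k)^2e^{\tilde x^\top b}\,dQ\le\frac Kn\sum_{i:Z_i\ge\tau}(\tilde X_i^\top k)^2e^{\tilde X_i^\top b}.
\]
We treat each value of $x'$ separately, and note that $\Prob(Z\ge\tau\mid X)\ge c$. Let $q$ be the dimension of $x''$. The case $q=0$ follows from the law of large numbers.

Split $(0,1)$ into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their mirror images. Let $R$ run over the $q$-fold products of these intervals. The concentric doubles $2R$ lie in the unit cube and have bounded overlap. Let $\X_n$ be formed by the boxes of volume $|R|\ge n^{-2/3}$. There are $O(\log^qn)$ of them, and the others have total volume $O(n^{-2/3}\log^{q-1}n)$.

Identify $R$ and $2R$ affinely with $[-1,1]^q$ and $[-2,2]^q$, and cut the latter into cubes of side $1/L$, with $L$ a fixed integer. By Chernoff's bound, with probability tending to one, every small cube of every retained box contains at least $cn|R|$ points $X_i$ with $Z_i\ge\tau$.

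On one of the unit corner cubes of $[-2,2]^q$ we have $\tilde x^\top b\ge\sup_R\tilde x^\top b$ throughout. All norms on affine functions are equivalent. So if $L=L(q)$ is large, this corner contains a small cube on which $|\tilde x^\top k|\ge c\sup_R|\tilde x^\top k|$. The points in that cube dominate the integral over $R$. Summing over $R$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{linear}]
Put $\Delta(s)=n^{-1}\sum_{i:Z_i\ge s}|\lambda_{X_i}(s)-\lambda^*_{X_i}(s)|$. By Lemmas \ref{cons} and \ref{design} and the law of large numbers, we may pass to a subsequence and fix data for which \eqref{compare} holds and
\[
\E_n\int_0^\tau\Delta\,ds\to0,\qquad\int_0^\tau|\I_{\eta^*}-\I|\,ds\to0 .
\]
``In measure'' will refer to $\Pi_n\otimes ds$ on $[0,\tau]$. A function that tends to zero in measure and is bounded by $K(1+\Delta)$ has integral tending to zero. We use this fact twice.

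By \eqref{compare} with $\eta=0$, the matrix $n^{-1}\sum_{Z_i\ge\tau}\tilde X_i\tilde X_i^\top$ is bounded below for large $n$. Also $|e^{\tilde x^\top b}-1|\ge c(1\wedge|b|)(\tilde x^\top b/|b|)^2$ for $b\ne0$. Hence $\Delta(s)\ge c(1\wedge|\eta(s)-\eta^*(s)|)$. It follows that $\sup_x|\lambda_x(s)-\lambda_x^*(s)|\to0$ and $\I_\eta(s)-\I(s)\to0$ in measure.

The top left entry of $\I_\eta(s)$ is at most $K+\Delta(s)$. So \eqref{compare} gives $\int_{\X_n}\lambda_x(s)\,dQ\le K(1+\Delta(s))$, and therefore
\begin{equation}\label{L1}
\E_n\int_{\X_n}e(x)\,Q(dx)\to0,\qquad e(x):=\int_0^\tau|\lambda_x-\lambda^*_x|\,ds .
\end{equation}
Each of $\sup_{s\le\tau}|S_x-S_x^*|$, $\int_0^\tau|f_x-f^*_x|$ and $\sup_{s\le\tau}|g_\eta-g_{\eta^*}|(s,x)$ is at most $Ke(x)$. In particular the first claim follows.

For the second claim we may replace $\mu$ by its restriction $\mu^n$ to $\X_n$. Let $\psi=\mu^n(a)-M([h_a])/n$. By \eqref{deriv},
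\[
\partial_k\psi=\int_0^\tau k(s)^\top R(s)\,ds,\qquad R(s)=\int_{\X_n}g_\eta(s,x)\,\tilde x\,\lambda_x(s)\,dQ-\I_\eta(s)h_a(s).
\]
Since $M([k]^2)\ge n\int_0^\tau k^\top\I_\eta k\,ds$, we get $n\Gamma(\psi)\le\int_0^\tau R^\top\I_\eta^{-1}R\,ds$. The integrand tends to zero in measure, by the definition of $h_a$, the convergences above and \eqref{L1}.

The functions $g_\eta$ and $h_a$ are uniformly bounded. So Cauchy--Schwarz and \eqref{compare} give $(b^\top R)^2\le K(1+\Delta)\,b^\top\I_\eta b$ for all vectors $b$. That is, $R^\top\I_\eta^{-1}R\le K(1+\Delta)$. Hence $n\E_n\Gamma(\psi)\to0$, and Lemma \ref{lemBL} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{typical}]
We have $\lambda^*_x(t)\ge\exp(-\sum_j|\eta^*_j(t)|)$. By the ergodic theorem, $\liminf_tt^{-1}\inf_x\Lambda_x^*(t)>0$ almost surely. By the Borel--Cantelli lemma, $|\eta^*(t)|=O(t)$ almost surely. These two facts imply (A3).

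By Lemma \ref{dense}, fix a sequence $h_1,h_2,\dots$ in $\HH$ that is uniformly dense in $C_0(\R^+;\R^{d+1})$. Put
\[
R_{n,j}(\eta)=\sqrt n(\mu-\bar\mu)(A)-n^{-1/2}(M-\bar M)([h_j]),\qquad V_{n,j}=\E_nR_{n,j}^2 .
\]
The number $V_{n,j}$ depends only on the data. By Lemma \ref{linear} and the convergence of variances in \eqref{clth}, it tends in probability to $V_j=\nu([h_A-h_j]^2)$, which depends only on $\eta^*$. Moreover $\inf_jV_j=0$.

Take $\epsilon>0$ that is not an atom of the law of any $V_j$. Let $j^*$ be the first index with $V_j<\epsilon$, and $\hat\jmath$ the first with $V_{n,j}<\epsilon$. Then $\hat\jmath=j^*$ with probability tending to one. By \eqref{score}, the difference between the two main terms of \eqref{eff} equals
\[
-R_{n,j^*}(\eta^*)-n^{-1/2}\langle m,h_{j^*}\rangle+n^{-1/2}(N-M_*)([h_{j^*}-h_A]).
\]
Given the data, $\eta^*$ has law $\Pi_n$, so $R_{n,\hat\jmath}(\eta^*)\one\{\hat\jmath<\infty\}$ has second moment at most $\epsilon$. The middle term tends to zero by Lemma \ref{cons}. Given $\eta^*$, the last term has second moment $V_{j^*}<\epsilon$. As $\epsilon$ can be arbitrarily small, \eqref{eff} follows.

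Under the joint law, $\sqrt n(\mu_*-\bar\mu)$ has the same distribution as $\sqrt n(\mu-\bar\mu)$ for a posterior draw $\mu$. It is therefore asymptotically equicontinuous, by the proof of Theorem \ref{main} and bounded convergence. On a finite grid of rectangles, \eqref{eff} and the central limit theorem given $\eta^*$ identify the limit. Hence the bounded Lipschitz distance between the sampling law and the law of $\G$ has prior mean tending to zero. The coverage statement follows from the convergence of $\sqrt n\,r_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{energy}]
Note that $\kappa\ge0$. Choose $b>0$ with $\kappa(b)>0$, and cut $\R^+$ into cells $I_j$ of length $b$. Call $I_j$ heavy if $\bar M(I_j)>b+2\log(nv_0)/\kappa(b)$. Let $M'$ be the restriction of $\bar M$ to the heavy cells. The bound on $M''$ is then immediate.

A heavy cell contains a point $t$ with $\rho(t)>1$, and there $m(t)\ge-\log(nv_0)$. By \eqref{meaneq},
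\[
\kappa(b)\bar M(I_j)\le\kappa*\bar M(t)\le\kappa*N(t)+\log(nv_0).
\]
Hence $\kappa(b)\bar M(I_j)\le2\sup_{I_j}\kappa*N$. As $\kappa$ is monotone and integrable, summing over $j$ gives $M'(1)\le Kn$. The total length of the heavy cells is then also at most $Kn$.

Let $u=\kappa*(N-M')$. Then $0\le u-m=\kappa*M''\le K\log n$, and $|u(t)-u(t')|\le\|u\|\sigma(|t-t'|)$. Each $t\in[0,Z_{(n)}]$ lies in an interval $I\subset[0,Z_{(n)}]$ of length $r$. Since $\int_Ie^m\le\bar M(I)\le Kn$, we have $\min_Im\le K\log(1/r)$. Therefore
\begin{equation}\label{upper}
m(t)\le u(t)\le K\log(1/r)+\|u\|\sigma(r).
\end{equation}
Next, $-m\rho\le\rho\log(nv_0)-\rho\log\rho\le\rho\log(nv_0)+1$, so $-M'(u)\le-M'(m)\le Kn\log n$. Thus
\[
\|u\|^2=N(u)-M'(u)\le Kn\log(1/r)+n\|u\|\sigma(r).
\]
This gives the bound on $\|u\|$. Substituting it in \eqref{upper} gives the bound on $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
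Almost surely $Y/n\to y$ uniformly, and $N/n$ converges weakly to the atomless measure $\nu=y\,d\Lambda_*$. Fix such data. Lemma \ref{energy} with $r=1/n$ shows that $\kappa*(N-M')/n\to0$ uniformly. By Lemma \ref{dense} and the bound $M'(1)\le Kn$, it follows that $M'(g)/n\to\nu(g)$ for all $g\in C_0$.

Let $h$ be a finite linear combination of translates of $\kappa$. Then $M''(h^2)=O(\log n)$, and $\bar M(h^2)/n\to\nu(h^2)$. Let $a$ be a step function on $[0,\tau]$. Put $g_n=na/Y$ and $g=a/y$, both zero after $\tau$. Then $\Lambda(a)=M(g_n)/n$, $g_n\to g$ uniformly, and $g$ is $\nu$-almost everywhere continuous. Consequently
\[
\bar\Lambda(a)\to\nu(g)=\Lambda_*(a),\qquad\bar M((g_n-h)^2)/n\to\nu((g-h)^2).
\]
The last limit can be made arbitrarily small, by Lemma \ref{dense}. So Lemma \ref{clt} and \eqref{var} show that $\sqrt n(\Lambda-\bar\Lambda)(a)$ is asymptotically normal with variance $\nu(g^2)=\int a^2\,d\Lambda_*/y$.

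For $B\subset[0,\tau]$, Cauchy--Schwarz gives $\Gamma(\Lambda(B))\le\Lambda(B)/Y(\tau)$. Hence Lemma \ref{chain} gives tightness. Finally, $\bar\Lambda\to\Lambda_*$ uniformly on $[0,\tau]$ by monotonicity, and
\begin{equation}\label{Sbar}
0\le\bar S(t)-e^{-\bar\Lambda(t)}\le\tfrac12\Var_n\Lambda(t)\le K/n .
\end{equation}
Both claims now follow by the delta method.
\end{proof}

\begin{proof}[Proof of Theorem \ref{centre}]
\emph{Reduction.} Let $D=N-\bar M=Y\,d(\hat\Lambda-\bar\Lambda)$. By Theorem \ref{universal}, the property holds on $[0,\tau]$ if and only if $\sup_{[0,\tau]}|\bar S-\hat S|=o_P(n^{-1/2})$. For necessity, evaluate the processes at a point where the supremum is nearly attained. Now use \eqref{Sbar}, the relation $\hat S=e^{-\hat\Lambda}+O_P(1/n)$, and integration by parts with the monotone function $Y$. The property is thus equivalent to each of
\begin{equation}\label{criterion}
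\sup_{t\le\tau}|\hat\Lambda(t)-\bar\Lambda(t)|=o_P(n^{-1/2}),\qquad\sup_{t\le\tau}|D[0,t]|=o_P(\sqrt n).
\end{equation}

\emph{A uniform bound on $m$.} We have $\langle f,h\rangle=c_0\int_\R fh+\mathcal E(f,h)$ with $c_0>0$. For $\alpha=1/2$, $\mathcal E(f,h)=c_1\int f'h'$. For $\alpha<1/2$,
\[
\mathcal E(f,h)=\iint\big(f(t+z)-f(t)\big)\big(h(t+z)-h(t)\big)\mathsf J(z)\,dz\,dt,\qquad0\le\mathsf J(z)\le K|z|^{-2-2\alpha}.
\]
This follows from the formula $(a^2+\omega^2)^s=c_s\int_0^\infty(1-e^{-u(a^2+\omega^2)})u^{-1-s}du$ with $s=\alpha+1/2$, on writing $e^{-u\omega^2}$ as a Gaussian characteristic function.

In both cases, if $f\in\HH$ and $L>0$, then $h=(f-L)_+$ lies in $\HH$, has compact support, and satisfies $\langle f,h\rangle\ge c_0L\int h$. Take $L=K\log n$ with $K$ large. Since $\sigma(r)^2\le Kr^{2\alpha}$, Lemma \ref{energy} with $r=n^{-1/(2\alpha)}$ gives $m\le L$ on $[0,Z_{(n)}]$. For $f=m$ we then have $\langle m,h\rangle=D(h)=0$, so $h=0$. For $f=-m$ we have $c_0L\int h\le\bar M(h)\le nv_0e^{-L}\int h$, so again $h=0$. Thus
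\begin{equation}\label{supm}
\sup_\R|m|\le K\log n .
\end{equation}

\emph{Part (i).} We bound the discrepancy of $D$ by its potential $m$, an idea that goes back to Ganelius \cite{Gan}. Let $h$ be a trapezoid of height one whose ramps have width $b\le1$. Then $\int|2h(t)-h(t+z)-h(t-z)|\,dt\le4\min(|z|,z^2/b)$. Moving both differences in $\mathcal E$ onto $h$ and using \eqref{supm},
\begin{equation}\label{trap}
\Big|D(h)-c_0\int mh\Big|=|\mathcal E(m,h)|\le Kb^{-2\alpha}\log n .
\end{equation}
Choose $b=n^{-1/(\gamma+2\alpha)}$, so that $b^{-2\alpha}=nb^\gamma=n^{2\alpha/(\gamma+2\alpha)}$. The exponent is less than $1/2$. Chernoff's bound on a grid of quantiles gives $\sup_tN[t,t+b]=O_P(nb^\gamma)$. Bound the indicator of an interval $I$ above and below by trapezoids, using zero as the lower bound if $|I|<2b$. Since $\bar M\ge0$, we obtain, uniformly in $I$,
\begin{equation}\label{disc}
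|D(I)|\le K|I|\log n+o_P(\sqrt n).
\end{equation}
This implies \eqref{criterion}.

\emph{Part (ii), sufficiency.} Here $\hat S$ is the empirical survival function. Fix $\epsilon>0$ and choose $t_n$ with $S_*(t_n)=\epsilon/\sqrt n$. Condition \eqref{tail} gives $t_n\log n=o(\sqrt n)$. By Doob's inequality for the martingale $\hat S/S_*$, both $\hat S/S_*$ and $Y/(nS_*)$ tend to one in probability, uniformly on $[0,t_n]$. Since $1/Y$ is monotone, $|\hat\Lambda-\bar\Lambda|(t)\le\sup_{I\subset[0,t]}|D(I)|/Y(t)$. Also $|\hat\Lambda+\log\hat S|\le1/(n\hat S)$. So \eqref{disc} gives
\[
\sup_{t\le t_n}S_*(t)\,|\bar\Lambda(t)+\log\hat S(t)|=o_P(n^{-1/2}).
\]
In particular $\bar\Lambda-\Lambda_*\to0$ uniformly on $[0,t_n]$.

Let $B_j=\{t\le t_n:2^{-j-1}<S_*(t)\le2^{-j}\}$. With probability tending to one, Lemma \ref{chain} applies to $\Lambda$ on every non-empty $B_j$, with $r=n2^{-j-2}$ and $\bar\Lambda(B_j)\le1$. Adding the bounds for the blocks up to $j$,
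\[
\E_n\sup_{t\in B_j}|\Lambda(t)-\bar\Lambda(t)|\le K\sqrt{2^j/n}.
\]
Hence $S/\hat S\to1$ uniformly on $[0,t_n]$ in posterior probability. Moreover, with posterior probability tending to one, $\sqrt n\sup_{[\tau,t_n]}|S-\hat S|$ is at most $o_P(1)$ plus a variable with posterior mean at most $K\sqrt{S_*(\tau)}$, where $K$ does not depend on $\tau$ or $\epsilon$. After $t_n$, both $S$ and $\hat S$ are then at most $2\epsilon/\sqrt n$. As $\G_0$ vanishes when $S_*\to0$, the claim follows from part (i) on letting $S_*(\tau)$ and $\epsilon$ tend to zero.

\emph{Part (ii), necessity.} Choose $s_j$ with $S_*(s_j)=2^{-j}$. If $s_{j+1}-s_j=o(2^j/j)$, summation gives \eqref{tail}. So if \eqref{tail} fails, the interval $I=[s_j,s_{j+1}]$ has length at least $c2^j/j$ along a subsequence. Take $n=4^j$. Then $N(I)$ and $Y(s_{j+1})$ are both $(1+o_P(1))\sqrt n/2$.

Suppose that the property holds on $\R^+$. As $\G_0$ vanishes at infinity, $nS/Y\to1$ uniformly on $I$ in posterior probability. Hence
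\[
M(I)=\int_IY\,d\Lambda=(1+o(1))\,n\{S(s_j)-S(s_{j+1})\}=(1+o(1))\sqrt n/2
\]
in posterior probability. By \eqref{var}, the same holds for $\bar M(I)$. So the lower trapezoid $h$ of $I$ satisfies $D(h)\ge-o_P(\sqrt n)$. On the other hand, with $H=\int h\ge|I|-2$, Jensen's inequality gives
\[
\int mh\le H\log\frac{\bar M(I)}{H\,Y(s_{j+1})}\le H\log\frac2H\le-c\sqrt n
\]
with probability tending to one. This contradicts \eqref{trap}.

\emph{Part (iii), the equation.} Now $c_0m-c_1m''=D$ in the sense of distributions, and $D$ is carried by $[0,\tau]$. Outside this interval $|m'|=a|m|$. Put $G(t)=-D[0,t]$. By \eqref{supm},
\begin{equation}\label{ode}
c_1m'=G+O(\log n)\ \text{ a.e. on }[0,\tau],\qquad G(0)=0,\qquad G(\tau)=O(\log n).
\end{equation}
Almost surely all jumps of $G$ have size one.

\emph{Part (iii), necessity.} If \eqref{zyg} fails, there are $\epsilon>0$ and adjacent intervals $I,I'$ of length $s\to0$ for which the difference in \eqref{zyg} is at least $\epsilon\sqrt s$. Put $\theta=\Lambda_*(I)\vee\Lambda_*(I')$. Then $\theta\to0$, $\theta\ge\epsilon^2s$, and $|\Lambda_*(I)-\Lambda_*(I')|\ge\epsilon\sqrt{s\theta}$.

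Take $n=\lceil1/(s\theta)\rceil$ and suppose that \eqref{criterion} holds. Since $(\hat\Lambda-\Lambda_*)(I)=O_P(\sqrt{\theta/n})$, we have $\bar\Lambda(I)=\Lambda_*(I)+o_P(\sqrt{s\theta})$, and likewise for $I'$. By \eqref{ode} and \eqref{meaneq}, the oscillation of $\log\bar\lambda=m+\log v$ on $I\cup I'$ is
\[
o_P(s\sqrt n)+O(\sqrt s)=o_P(\sqrt{s/\theta}).
\]
Hence $|\bar\Lambda(I)-\bar\Lambda(I')|=o_P(\sqrt{s\theta})$, a contradiction.

\emph{Part (iii), sufficiency.} Under \eqref{zyg}, $\sqrt{\Lambda_*(I)/|I|}$ changes by a bounded amount when $I$ is joined to a neighbour of the same length. Repeated doubling gives $\Lambda_*(I)\le K|I|\log^2(e+1/|I|)$. The oscillation of $y$ on $I$ obeys the same bound. By Bernstein's inequality on a grid of quantiles, with probability tending to one, $\sup|Y/n-y|\le n^{-1/3}$ and
\begin{equation}\label{counts}
\big|\sqrt{N(I)}-\sqrt{n\nu(I)}\big|\le K\sqrt{\log n}\qquad\text{for all intervals }I .
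\end{equation}
We work on this event and show that $P:=\sup_{[0,\tau]}|G|\ge\epsilon\sqrt n$ is impossible for large $n$. Constants may depend on $\epsilon$.

Suppose that $G(t_0)\ge P-1$; the case $G(t_0)\le-P+1$ is the mirror image. Let $(t_1,t_2)$ be the largest open interval in $[0,\tau]$ around $t_0$ on which $G>P/2$. By \eqref{ode}, $G(t_1)$ and $G(t_2)$ are at most $P/2+1$, and $m'\ge cP$ on $(t_1,t_2)$. Put
\[
s=\min(1/P,\,t_0-t_1,\,t_2-t_0),\qquad I_-=(t_0-s,t_0],\qquad I_+=(t_0,t_0+s],
\]
and write $N_\pm=N(I_\pm)$, $M_\pm=\bar M(I_\pm)$. Since $G\le P$,
\begin{equation}\label{sides}
N_+\ge M_+-1,\qquad N_-\le M_-+1 .
\end{equation}
If $s=t_2-t_0$, the first inequality holds with an extra margin $P/2-1$. If $s=t_0-t_1$, the second does.

We claim that $N_+\ge cP$. Since $cn\le Yv\le Kn$, we have $\rho(t)\le K\rho(t')e^{-cP(t'-t)}$ for $t_1<t<t'<t_2$. There are three cases.
\begin{itemize}
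\item If $s=t_2-t_0$, the margin proves the claim.
\item If $s=t_0-t_1$, then $M_+\ge cM_-\ge cP$.
\item If $s=1/P$, then $\bar M(t_1,t_0]\ge P/2-2$ forces $\rho(t_0)\ge cP^2$, and so $M_+\ge cP$.
\end{itemize}
By the claim and \eqref{counts}, $cP\le Kns\log^2(e+1/s)+K\log n$. Hence $s\ge cP/(n\log^2n)$ and $Ps\ge c/\log^2n$.

On $I_-\cup I_+$, the oscillation of $\log(Yv)$ is $O(n^{-1/4})=o(Ps)$. As $m'\ge cP$ and $Ps\le1$, it follows that $M_+-M_-\ge cPsM_+$. With \eqref{sides} this gives $N_+-N_-\ge cPsN_+$ for large $n$. We also have $N_+-N_-\ge cP$. This follows from the previous bound when $s=1/P$, and from the margin otherwise. Multiplying the two bounds,
\[
\big(\sqrt{N_+}-\sqrt{N_-}\big)^2\ge\frac{(N_+-N_-)^2}{4N_+}\ge cP^2s\ge cns .
\]
But $\nu=y\,d\Lambda_*$, so \eqref{zyg} and the bound on the oscillation of $y$ give $|\sqrt{\nu(I_+)}-\sqrt{\nu(I_-)}|=o(\sqrt s)$. Since $\log n=o(ns)$, \eqref{counts} shows that the left side is $o(ns)$. This contradiction proves \eqref{criterion}.
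\end{proof}

\end{document}
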